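# Screening Random Peptide Libraries in Sublinear Time under Binding Models of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of peptide MHC (pMHC) binding are used to find, rank and sample strong binders. Once a model contains second order sequence features, its best binder is NP-hard to find, and the general way to reach a peptide that is one in $N$ is to score about $N$ random peptides. We show that this cost can be lowered by a power of $N$ at every fixed order $k$. For integer coefficients and uniformly random libraries, one can design, rank and sample such peptides, and simulate the reads of a display experiment on $N$ clones, in time $N^{1-c_k}$ with $c_k>0$. The omitted factors are polynomial in the size of the model, the inverse error, and the numbers of reads and rounds. Our main tool holds for every landscape over a fixed alphabet, at every sequence length: $N^{1/L+o(1)}$ parents, recombined over a fixed number $L$ of random blocks, can stand in for $N$ independent sequences. We combine this with recent algorithms for hypergraph cliques. For polynomially bounded coefficients and alphabets that may grow, we show that the optimal exponent of all four tasks equals that of clique detection in $k$-uniform hypergraphs. The speedups are asymptotic.

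## 1 Introduction

Peptide engineering rarely requires the single best binder of an MHC. Binders are commonly judged by their percentile rank [15], and a display experiment can only enrich the peptides in its library. Dai, Huisman, Birnbaum and Gifford [11] showed that second order sequence features describe yeast display data well, and proved that exact optimization of such a model is NP-hard. They simulated enrichment by Gibbs sampling, without a mixing guarantee, and anticipated that longer sequences would require heuristics. This leaves a quantitative question. Screening a library of $N$ peptides in silico takes $N$ evaluations, whatever the model. Does a low order model let us obtain the same outcome for much less?

Existing algorithms answer this in special regimes. Over $q$ letters, Williams [23] optimizes a second order model of length $n$ with small coefficients in time about $q^{\omega n/3}$, where $\omega$ is the matrix multiplication exponent. The hypergraph clique algorithms of Fischer [14] and of Alman, Li, Pant, Pratt and Williams [5] give exponential savings at higher orders. These methods search all of sequence space, so they beat screening only when $N$ is exponentially large in $n$. Cardinal, Nummenpalo and Welzl [7] sample solutions of density $1/N$ in time about $N^{0.617}$, but for 2-CNF formulas rather than weighted sums. Closest to our work, Censor-Hillel, Even and Vassilevska Williams [8] approximately count cliques at a cost governed by their density. In our notation their reduction has overhead $(n\log nq)^{O(n^3)}$, which suits constant length.

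In this work we obtain time $N^{1-c}$ with overhead polynomial in the length, for every fixed order and every $N$. We first prove that a small number of parents, recombined over randomly chosen blocks of positions, represent any landscape about as well as a much larger independent library. We then show that repeated recombination and selection mixes in $O(\log N)$ steps. Together these reduce screening to a clique problem on a constant number of blocks, to which the algorithms of [5, 14] apply. Finally, we show that for polynomially bounded coefficients and unrestricted alphabets the reduction loses nothing in the exponent.

## 2 Formalizing the Screening of a Peptide Library

### 2.1 Preliminaries

Let $\Sigma$ be an alphabet of size $q\ge2$, let $S$ be uniform on $\Sigma^n$, and write $[L]=\{1,\dots,L\}$. Following [11], a sequence feature of order $j$ is the indicator that $j$ given positions carry given letters. An *order $k$ function* $f$ is a linear combination of features of order at most $k$.

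We assume the coefficients are integers, and let $W\ge2$ bound the sum of their absolute values. Larger values of $f$ mean stronger binding. For an interval $I$ of integers, let $p_I=\Pr[f(S)\in I]$.

The uniform distribution also covers libraries with independent positions whose residue frequencies have a common denominator $Q$. We take an alphabet of size $Q$ and translate its letters to residues, which preserves the order of $f$. An NNK library, for example, is uniform over 32 codons.

### 2.2 Four Screening Tasks

We model a display experiment as follows. There are $N$ clones, with independent uniform sequences $S_j$. They have independent initial abundances $c_j$, drawn independently of the sequences from an explicitly listed distribution $\nu$ on positive rationals.

A clone survives a round with probability $g(f(S_j))$, where $g$ is non-decreasing with rational values in $(0,1]$. We are given a program that writes $g(v)$ as a fraction in at most $b$ bit operations for $|v|\le W$. In particular $g\ge2^{-b}$.

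A prescribed number of reads is taken after each of the rounds $i=0,\dots,r$, with $m$ reads in total. Given the clones, the reads are independent, and

$$\Pr[\text{a read after round } i \text{ comes from clone } j]\ \propto\ c_j\,g(f(S_j))^i. \tag{1}$$

This is the Poisson read model of [11] conditioned on sequencing depth, with a discrete abundance distribution and any monotone survival function.

Each of our tasks takes $f$, an integer $N\ge1$, and an error $\varepsilon\in(0,1/2)$.

- **Design.** With probability at least $1-\varepsilon$, output a sequence $s$ with $\Pr[f(S)>f(s)]\le1/N$.
- **Ranking.** Given $I$, output $\hat p\ge0$ such that $|\hat p-p_I|\le\varepsilon(p_I+1/N)$ with probability at least $1-\varepsilon$.
- **Sampling.** Given $I$ with $p_I\ge1/N$, output a sequence whose distribution is within total variation distance $\varepsilon$ of uniform on $\{s:f(s)\in I\}$.
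- **Display.** Output $m$ sequences whose joint distribution is within total variation distance $\varepsilon$ of that of the reads.

We write $\mathrm{poly}$ for a polynomial in $n$, $q$, $\log W$ and $1/\varepsilon$. For Display it may also depend on $r$, $m$, $b$ and the description length of $\nu$. Its degree and coefficients may depend on parameters that we declare fixed. Direct screening solves all four tasks in time $N^{1+o(1)}\,\mathrm{poly}$.

Let $A_N$ denote the set of valid outputs for Design. Then $\Pr[S\in A_N]\ge1/N$. Indeed, if $s$ is a best sequence outside $A_N$, then all better sequences lie in $A_N$, and they have probability greater than $1/N$.

## 3 Replacing Random Libraries with Recombinant Libraries

### 3.1 A Few Parents Represent Any Landscape

**Definition 1.** An *$(L,M)$ recombinant library* is drawn as follows. Assign each position $i$ an independent uniform block $h(i)\in[L]$. Independently, draw uniform parents $Y^1,\dots,Y^M\in\Sigma^n$. For $a\in[M]^L$, the *chimera* $X^a$ copies block $j$ from parent $a_j$, so that $X^a_i=Y^{a_{h(i)}}_i$. For a function $\varphi$ on sequences, let

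$$Z(\varphi)=M^{-L}\sum_{a\in[M]^L}\varphi(X^a).$$

For fixed blocks, $Z$ is a product-form estimator in the sense of Kuntz, Crucinio and Johansen [16]. Fixed blocks cannot give a general guarantee. If binding depends on one block only, then the $M^L$ chimeras are worth just $M$ peptides. Random blocks remove this obstruction.

Call $\rho\ge0$ a *density* if $E[\rho(S)]=1$. For a parameter $\lambda\in(0,1]$, define

$$\tau=(1+\lambda)^2q^\lambda,\qquad \zeta(N,M)=\Big(1+\big(N^{\tau/L}/M\big)^\lambda\Big)^L-1. \tag{2}$$

**Theorem 1.** *For all $n$, $L$, $M$ and $\lambda\in(0,1]$, and every density $\rho\le N$,*

$$E\Big[\big(\sqrt{Z(\rho)}-1\big)^2\Big]\le2\zeta(N,M)\qquad\text{and}\qquad \Pr[Z(\rho)>0]\ge\big(1+\zeta(N,M)\big)^{-1/\lambda}.$$

This is because random blocks divide the information carried by $\rho$ nearly evenly. A proof is given in appendix A.

To interpret the bound, take $\lambda=\delta/(2+\ln q)$ with $0<\delta\le1$, so that $\tau\le e^\delta$. If $M\ge N^{\tau/L}(L/\eta)^{1/\lambda}$, then $\zeta\le e^\eta-1$. For fixed $L$, $\eta$ and $\delta$, the factor $(L/\eta)^{1/\lambda}$ is polynomial in $q$.

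Now fix $q$ and $L$, and take any set of binders with frequency $1/N$. With high probability, the chimeras of $N^{1/L+o(1)}$ parents contain these binders at nearly the right frequency, whatever the length $n$. The exponent $1/L$ is optimal, since the expected number of binding chimeras is $M^L/N$.

### 3.2 Repeated Recombination Mixes in Logarithmically Many Steps

To reach high accuracy without enlarging the library, we iterate. Given a positive weight $w$ on sequences, one step of the *recombination chain* uses the current sequence as $Y^1$ and draws the blocks and the other parents afresh. It then moves to $X^a$, where $a$ is chosen with probability proportional to $w(X^a)$.

Such moves belong to the ensemble methods of Neal [19]. For $L=1$ the chain is iterated importance resampling, which mixes rapidly when $M$ is of order $N$ [6]. With $L$ random blocks, roughly the $L$th root is enough.

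**Theorem 2.** *Let $w>0$ satisfy $\max w\le N\min w$, and let $M\ge1+(2N)^{\tau/L}(3000L)^{1/\lambda}$. Then the recombination chain is reversible with respect to $\mu\propto w$ and has spectral gap at least $1/200$. After $T$ steps from a uniform sequence, its total variation distance from $\mu$ is at most $\sqrt N\,e^{-T/200}$.*

No smoothness or low order structure is assumed of $w$. A proof is given in appendix B.

### 3.3 Screening Reduces to Searching a Recombinant Library

An *$(L,M)$ query* consists of a partition of the positions into $L$ possibly empty blocks, a list of at most $M$ fragments for each block, and an interval $I$. It asks whether some choice of one fragment per block yields a sequence with $f\in I$.

**Theorem 3.** *Fix $L$, $\gamma\ge1$ and $\delta>0$. Let $f$ be any integer valued function with $|f|\le W$. Suppose that $f$ can be evaluated in time $C$, and that $(L,M)$ queries can be answered in time $CM^\gamma$ with error probability at most $1/3$. Then Design, Ranking, Sampling and Display can each be solved in time $C\,N^{\gamma/L+\delta}\,\mathrm{poly}$.*

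A proof is given in appendix C. Enumeration gives $\gamma=L$, so any polynomial saving on queries is a polynomial saving on screening.

## 4 Results and Discussion

### 4.1 Screening Is Sublinear at Every Fixed Order

A feature of order at most $k$ meets at most $k$ blocks. For $L\ge k$, we can therefore collect terms to write an order $k$ function on the chimeras of a query as

$$f(X^a)=\sum_{J\subseteq[L],\ |J|=k}F_J(a_J). \tag{3}$$

The tables $F_J$ have entries in $[-W,W]$ and can be filled in time $M^k\,\mathrm{poly}$. After that, the length of the peptide plays no role.

**Theorem 4.** *For every fixed $k$ there is $c_k>0$ such that Design, Ranking, Sampling and Display can be solved in randomized time $N^{1-c_k}\,\mathrm{poly}$ for all order $k$ functions with integer coefficients. The same holds for the maximum of any fixed number of such functions.*

The proof, in appendix D, uses the clique algorithms of [5, 14]. The running time depends on the coefficients only through their bit length. The second statement covers the predictor of [11] for longer peptides, which takes the best window, provided the number of windows is fixed.

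### 4.2 The Cost of Screening Is the Cost of Finding Cliques

Consider a $k$-uniform hypergraph with $L$ parts of size $M$. A clique is a choice of one vertex per part in which every $k$ chosen vertices form an edge. Let $\gamma_{k,L}$ be the infimum of the $\gamma\ge k$ for which a clique can be detected in randomized time $O(M^\gamma)$, and let

$$\kappa_k=\inf_{L>k}\ \gamma_{k,L}/L.$$

**Theorem 5.** *Fix $k$, and let the alphabet be part of the input. For each of the four tasks, the infimum of the $\sigma\ge0$ for which it can be solved on order $k$ functions in randomized time $N^\sigma W^{O(1)}\mathrm{poly}$ is exactly $\kappa_k$.*

*Proof.* Fix $L>k$ and consider a query in the form (3). There are $W^{O(1)}$ ways to choose values $v_J\in[-W,W]$ whose sum lies in $I$. For each, make $a_J$ an edge when $F_J(a_J)=v_J$. The answer is yes exactly when one of these hypergraphs has a clique. Theorem 3 thus achieves every exponent above $\gamma_{k,L}/L$, and hence every exponent above $\kappa_k$.

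Conversely, given a hypergraph, let $n=L$ and $\Sigma=[M]$, and let $f$ be the sum of the features that specify its edges. Then $W=O_L(M^k)$, and the cliques are the sequences with $f=\binom Lk$. Let $I$ consist of that value and let $\varepsilon=1/10$. Each task detects a clique.

- Design with $N=2M^L$ returns an exact maximizer.
- Ranking with $N=M^L$ separates $p_I=0$ from $p_I\ge1/N$.
- Sampling with $N=M^L$, stopped at its time bound, returns a clique with probability at least $9/10$ if one exists.
- For Display, take $N=3M^L$, equal abundances, and one read after one round. Let $g=1$ from $\binom Lk$ upward and $g=1/(10N)$ below. If a clique exists, the output is one with probability at least $(1-e^{-3})\frac{10}{11}-\frac1{10}>\frac23$.

An algorithm with exponent $\sigma$ therefore gives $\gamma_{k,L}\le\sigma L+O(1)$, where the additive constant does not depend on $L$. Letting $L$ grow gives $\kappa_k\le\sigma$. ∎

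Triangles can be detected by matrix multiplication, so $\kappa_2\le\omega/3$. Second order models can therefore be screened in time $N^{0.791}W^{O(1)}\mathrm{poly}$, using only $\omega<2.372$ [4]. The bound $\omega\le9/4$ of the preprint [22] lowers the exponent to any number above $3/4$. Theorem 5 assumes no hardness hypothesis, and every improvement in $\kappa_k$ carries over to all four tasks.

### 4.3 Over Fixed Alphabets, Rarity Takes the Place of Length

The converse above uses a growing alphabet. Over fixed alphabets, Design is instead equivalent to the exact optimization problem studied in [11].

**Theorem 6.** *Fix $k$ and $\sigma\ge0$. The following are equivalent for order $k$ functions and error probability $1/3$.*

*(a) For every fixed $q$ and $\delta>0$, a maximizer can be found in time $q^{(\sigma+\delta)n}(nW)^{O(1)}$.*

*(b) For every fixed $q$ and $\delta>0$, Design can be solved in time $N^{\sigma+\delta}(nW)^{O(1)}$.*

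*Proof.* Taking $N=2q^n$ shows that (b) implies (a). Now assume (a), fix $q$ and $\delta$, and let $N\ge2$. Choose $\lambda$ with $\tau\le1+\delta$, then a constant $M$ with $\tau/(\lambda\log_2M)\le\delta$, and let $L=\lceil\tau\log_MN\rceil$. Then $1+\zeta(N,M)\le2^L$.

Apply Theorem 1 to the uniform density on $A_N$. A recombinant library meets $A_N$ with probability at least $2^{-L/\lambda}=\Omega(N^{-\delta})$. The map $a\mapsto f(X^a)$ is an order $k$ function on $[M]^L$ whose absolute coefficients sum to at most $M^kW$, and $M^L=O(N^{1+\delta})$. We maximize it by (a) in $O(N^\delta)$ independent libraries and keep the best result. The exponent is $(1+\delta)(\sigma+\delta)+\delta+o(1)$, which tends to $\sigma$ as $\delta\to0$. ∎

## 5 Conclusion

We have shown that a binding model of any fixed order lets us obtain the outcome of screening $N$ random peptides in time polynomially smaller than $N$. The reason is a property of recombination that holds for all landscapes and does not weaken with length. The order of the model enters only through the cost of searching the chimeras.

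These guarantees are asymptotic. The polynomial factors are large, and we claim no practical gain for present libraries of 9-mers. Simulation of an experiment is sublinear only when the number of reads is at most a small power of the number of clones. It remains open whether similar savings hold when the positions of the starting library are dependent.

# Appendix

## A Proof of Theorem 1 (Accuracy of recombinant libraries)

For a density $\rho$ and a set of positions $B$, let $\rho_B(s)=E[\rho(S)\mid S_B=s_B]$. We first show that a random $\alpha$ fraction of the positions sees a density of at most about $N^\alpha$.

This is a moment version of Shearer's inequality [10], and is related to the sampling lemma of Nisan and Zuckerman [21]. We derive it from hypercontractivity of the erasure channel. The general theory is due to Ahlswede and Gács [3], and the binary case is studied in [18].

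**Lemma 1.** *Let $\rho\le N$ be a density, and let $X$ be drawn with density $\rho$. Let $B$ contain each position independently with probability $\alpha>0$, independently of $X$. Then*

$$E[\rho_B(X)^\lambda]\le N^{\lambda\min(1,\alpha\tau)}.$$

*Proof.* Since $\rho_B\le N$, we may assume $\alpha\tau<1$. Put $u=1+\lambda$, $\beta=\alpha uq^\lambda$ and $p=1+\lambda\beta$. Then $\beta u=\alpha\tau$, so $\beta<1$ and $p\le u$.

Give $\Sigma\cup\{*\}$ the measure with mass $\alpha/q$ on each letter and $1-\alpha$ on $*$. For $\varphi\ge0$ on $\Sigma$, let $\mathcal T\varphi$ equal $\varphi$ on letters and $E\varphi$ on $*$. We claim that

$$\|\mathcal T\varphi\|_u\le\|\varphi\|_p. \tag{4}$$

Normalize so that $E\varphi=1$, which gives $\varphi\le q$. For $0\le y\le q$ we have

$$y^u-1-u(y-1)\le\lambda uq^\lambda\,(y\ln y-y+1).$$

Indeed, the right side minus the left side vanishes with its derivative at $y=1$, and has second derivative $\lambda u(q^\lambda-y^\lambda)/y\ge0$. Taking expectations, and using $y^p\ge y+\lambda\beta\,y\ln y$, we get

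$$\|\mathcal T\varphi\|_u^u=1+\alpha(E\varphi^u-1)\le1+\lambda\beta\,E[\varphi\ln\varphi]\le E\varphi^p.$$

Since $E\varphi^p\ge1$ and $p\le u$, this proves (4).

The inequality extends to $n$ positions by induction. Let $\psi(x,y)$ be the result of applying $\mathcal T$ to all positions of $\varphi$ except the first, whose letter is $x$. Then

$$\|\mathcal T^{\otimes n}\varphi\|_u\le\big\|\,\|\psi\|_{L^p(x)}\big\|_{L^u(y)}\le\big\|\,\|\psi\|_{L^u(y)}\big\|_{L^p(x)}\le\|\varphi\|_p.$$

The three steps use (4), Minkowski's integral inequality for $p\le u$, and the induction hypothesis. Finally, $\mathcal T^{\otimes n}\rho$ is $\rho_B$, where $B$ is the set of positions without a star. Hence

$$E[\rho_B(X)^\lambda]=E[\rho_B(S)^u]\le(E\rho^p)^{u/p}\le N^{\lambda\beta u/p}\le N^{\lambda\alpha\tau}.\qquad∎$$

Next we plant a sequence in the library and classify chimeras by their overlap with it. This classification is the one used in multivariate covering lemmas [13]. Write $E_\rho$ for expectation when $Y^1$ is drawn with density $\rho$ and the rest of Definition 1 is unchanged. Define

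$$\Delta_\rho=\sum_{\emptyset\ne J\subseteq[L]}M^{-|J|}\,\rho_{h^{-1}(J)}(Y^1).$$

**Lemma 2.** *Let $\rho$ be a density.*

*(i) If $\Phi$ depends only on the multiset of chimeras, then $E[Z(\varphi)\Phi]=E[\varphi(Y^1)\Phi]$ for every $\varphi$. In particular, $E[Z(\rho)\Phi]=E_\rho[\Phi]$.*

*(ii) $E_\rho[Z(\rho)\mid h,Y^1]\le1+\Delta_\rho$.*

*(iii) If $0<v\le1\le N$ and $v\rho\le N$, then $E_\rho[(v\Delta_\rho)^\lambda]\le\zeta(N,M)$.*

*Proof.* Given $h$, permuting the parental fragments within a block preserves their joint distribution and the multiset of chimeras. So $E[\varphi(X^a)\Phi]$ does not depend on $a$. Taking $a=(1,\dots,1)$ gives (i).

Suppose $a_j=1$ exactly for $j\in J$. Given $h$ and $Y^1$, the chimera $X^a$ agrees with $Y^1$ on $h^{-1}(J)$ and is uniform elsewhere. The conditional mean of $\rho(X^a)$ is thus $\rho_{h^{-1}(J)}(Y^1)$. Such tuples make up at most an $M^{-|J|}$ fraction of all tuples, and $\rho_\emptyset=1$. This gives (ii).

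The set $h^{-1}(J)$ contains each position independently with probability $|J|/L$. By subadditivity of $y\mapsto y^\lambda$ and Lemma 1,

$$E_\rho[(v\Delta_\rho)^\lambda]\le\sum_{J\ne\emptyset}M^{-\lambda|J|}\,v^\lambda(N/v)^{\lambda\min(1,\tau|J|/L)}\le\sum_{J\ne\emptyset}\big(N^{\tau/L}/M\big)^{\lambda|J|}.$$

The last sum is $\zeta(N,M)$, which gives (iii). ∎

We now prove the theorem. Abbreviate $Z=Z(\rho)$, $\Delta=\Delta_\rho$ and $\zeta=\zeta(N,M)$. Under $E_\rho$ we have $Z>0$ almost surely. We also have $(1+y)^{-1/2}\ge1-\min(1,y)\ge1-y^\lambda$ for $y\ge0$. Lemma 2 and conditional Jensen's inequality give

$$E\sqrt Z=E_\rho[Z^{-1/2}]\ge E_\rho[(1+\Delta)^{-1/2}]\ge1-\zeta.$$

Since $EZ=1$, it follows that $E[(\sqrt Z-1)^2]=2-2E\sqrt Z\le2\zeta$. In the same way,

$$\Pr[Z>0]=E_\rho[Z^{-1}]\ge E_\rho[(1+\Delta)^{-1}]\ge\big(E_\rho[(1+\Delta)^\lambda]\big)^{-1/\lambda}\ge(1+\zeta)^{-1/\lambda}.\qquad∎$$

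## B Proof of Theorem 2 (Mixing of the recombination chain)

Let $\rho=w/E[w(S)]$, so that $1/N\le\rho\le N$, and let $P$ be the transition operator. By Lemma 2(i),

$$E_\mu[\varphi\cdot P\psi]=E\left[\frac{Z(\rho\varphi)\,Z(\rho\psi)}{Z(\rho)}\right].$$

This form is symmetric and positive semidefinite. The chain is therefore reversible with respect to $\mu$, and its eigenvalues are non-negative.

**Lemma 3.** *Let $A$ be a set with $v=\mu(A)\in(0,1/2]$. Started from $\mu$ conditioned on $A$, the chain leaves $A$ in one step with probability at least $1/10$.*

*Proof.* Define the densities $\rho_1=\rho\mathbb 1_A/v$ and $\rho_2=\rho\mathbb 1_{A^c}/(1-v)$. Then $v\rho_1\le N$ and $\rho_2\le2N$. With $U=vZ(\rho_1)$ and $V=(1-v)Z(\rho_2)$, the probability of leaving is $E_{\rho_1}[V/(U+V)]$. Our assumption on $M$ gives

$$\zeta(N,M)\le\zeta(2N,M-1)\le e^{1/3000}-1\le1/2999.$$

Let $Z'$ be the average of $\rho_2$ over the chimeras with $a\in\{2,\dots,M\}^L$. These form an $(L,M-1)$ recombinant library that is independent of $Y^1$. By Theorem 1 and Markov's inequality,

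$$\Pr[Z'<3/4]\le\frac{2/2999}{(1-\sqrt3/2)^2}<0.04.$$

Since $M\ge3L$, we have $V\ge\frac12(1-1/M)^LZ'\ge Z'/3$. So $V\ge1/4$ whenever $Z'\ge3/4$, and hence

$$\frac V{U+V}\ge\frac1{1+4U}-\mathbb 1[Z'<3/4].$$

By Lemma 2(iii), the event $v\Delta_{\rho_1}\le1$ has probability at least $1-1/2999$. On this event, Lemma 2(ii) gives $E_{\rho_1}[U\mid h,Y^1]\le3/2$. By Jensen's inequality the conditional mean of $1/(1+4U)$ is then at least $1/7$. The probability of leaving is at least $(1-1/2999)/7-0.04>1/10$. ∎

A reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/2$ [17, Chapter 13]. Our gap is therefore at least $1/200$. The uniform distribution has $\chi^2$ divergence $E[1/\rho(S)]-1\le N$ from $\mu$. As the eigenvalues are non-negative, the total variation distance after $T$ steps is at most $\frac12\sqrt N(1-1/200)^T$. ∎

## C Proof of Theorem 3 (From queries to screening)

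We use the following result of Dell, Lapinskas and Meeks [12], in the partite form stated in [8, Theorem 1].

**Fact 1.** *Fix $L$. Suppose a set $\mathcal E\subseteq[M]^L$ is accessible through an oracle that tells whether a given box $U_1\times\dots\times U_L$ meets $\mathcal E$. Then $|\mathcal E|$ can be estimated within a factor $1\pm\eta$, with probability at least $2/3$, using $\eta^{-2}(\log M)^{O(1)}$ oracle calls and $M\eta^{-2}(\log M)^{O(1)}$ further time.*

Majorities and medians reduce the failure probabilities of queries and estimates at logarithmic cost, and we assume this has been done. Let $\lambda=\delta'/(2+\ln q)$ for a sufficiently small constant $\delta'$, and let

$$M=1+\big\lceil(6N)^{\tau/L}(3000L)^{1/\lambda}\big\rceil.$$

Then $M^\gamma\le N^{\gamma/L+\delta/2}q^{O(1)}$. Powers of $\log N$ will be absorbed into the remaining factor $N^{\delta/2}$.

**Design.** Apply Theorem 1 to the uniform density on $A_N$. A recombinant library misses $A_N$ with probability at most $2\zeta(N,M)<1/2$. We find its best score by binary search with queries, and a chimera with that score by repeatedly halving the fragment lists. We return the best result over $O(\log(1/\varepsilon))$ libraries.

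The next two tasks use the following lemma.

**Lemma 4.** *For an interval $I$ and an integer $1\le K\le2N$, let $w_K=\mathbb 1[f\in I]+1/K$ and $\mu_K\propto w_K$. We can sample within total variation distance $\varepsilon$ of $\mu_K$ in time $CM^\gamma(\log 2N)^{O(1)}\mathrm{poly}$.*

*Proof.* The values of $w_K$ differ by a factor of at most $3N$. By Theorem 2, it suffices to run $T=O(\log(N/\varepsilon))$ steps of the recombination chain.

In one step, the total weight of a box $U\subseteq[M]^L$ is

$$|\{a\in U:f(X^a)\in I\}|+|U|/K.$$

Fact 1 estimates this within a factor $1\pm\eta$, with queries serving as the oracle. Starting from the full box, we split one side in half, estimate both weights, and choose a half in proportion to the estimates. At most $L\lceil\log_2M\rceil$ splits leave a single tuple.

Each choice has error $O(\eta)$, so the whole run has error $O(\eta T\log M)$. We take $\eta$ to be a small constant times $\varepsilon/(T\log M)$. ∎

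**Sampling.** If $p_I\ge1/N$, then $\mu_N$ gives the set $\{f\in I\}$ probability at least $1/2$, and is uniform on that set. We make up to $O(\log(1/\varepsilon))$ sufficiently accurate draws from $\mu_N$ and return the first one in the set. If there is none, we return an arbitrary sequence.

**Ranking.** Let $\ell=\lceil\log_2N\rceil$. Then

$$p_I+2^{-\ell}=E[w_1(S)]\ \prod_{j=0}^{\ell-1}E_{\mu_{2^j}}\!\left[\frac{w_{2^{j+1}}}{w_{2^j}}\right].$$

Every integrand lies in $[1/2,2]$. By Lemma 4 and Hoeffding's inequality, $((\ell+1)/\varepsilon)^{O(1)}$ samples estimate the product within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$. We subtract $2^{-\ell}$ and replace a negative result by zero. The error is at most $\varepsilon(p_I+1/N)$.

**Display.** We simulate how many clones of each type the library contains, and generate sequences only for clones that are read. We may assume $r,m\ge1$.

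First round $g$ down to integer powers of $1+\varepsilon/(4mr)$. By (1), this changes the distribution of each read, given the clones, by at most $\varepsilon/(4m)$ in total variation. The total change is at most $\varepsilon/4$. The rounded function is constant on each of $O(bmr/\varepsilon)$ intervals partitioning $[-W,W]$, and binary search finds them. From now on, the true experiment means the one with this rounded $g$.

The *type* of a clone is the pair $t=(I,c)$ consisting of its score interval and its abundance. It has probability $p_t=p_I\nu(c)$, and it determines the clone's weight in every round. Let $H$ be the number of types and let $\eta=\varepsilon/(36Hm)$.

Run Ranking on each interval with error $\eta/(6H)$. Except with probability at most $\eta$, the resulting estimates of $p_t$ have errors at most $\frac{\eta}{6H}(p_t+1/N)$, and their sum is within $\eta/3$ of $1$. Normalizing gives a probability vector $\hat p$ with

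$$|\hat p_t-p_t|\le\eta\,(p_t+1/N)\le2\eta\,(\hat p_t+1/N). \tag{5}$$

The simulator then proceeds as follows.

1. Draw the type counts from the multinomial distribution with $N$ trials and probabilities $\hat p$.
2. For each read, choose a type in proportion to its count times its weight in (1). Then choose a uniform index among the clones of that type.
3. For each distinct clone chosen, generate a sequence by Sampling on its interval, with error $\eta$ and with $\lceil N/\eta\rceil$ in place of $N$.

Step 1 needs $H$ binomial draws. A binomial with standard deviation $s$ is within total variation distance $O(1/s)$ of a discretized normal [9, Chapter 7], which we use when $s$ exceeds a large constant times $H/\varepsilon$. Otherwise, Chebyshev's inequality confines all but $\varepsilon/(8H)$ of its mass to polynomially many consecutive values, whose relative probabilities we compute by successive ratios. So steps 1 and 2 take time $(\log 2N)^{O(1)}\mathrm{poly}$, with total error at most $\varepsilon/4$. Step 3 meets the claimed time bound because $1/\eta$ is polynomial.

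It remains to bound the effect of using $\hat p$. Couple the two libraries independently clone by clone. With probability $\min(p_t,\hat p_t)$, a clone is *shared* and has type $t$ in both.

In the true experiment, a given read has type $t$ with probability at most $\min(1,Np_t)$. Given all true types, the choice of clone is independent of which clones are shared, and a clone of type $t$ is unshared with probability at most $|p_t-\hat p_t|/p_t$. By (5), the read comes from an unshared clone with probability at most

$$\sum_{t:\,p_t>0}\eta\,(p_t+1/N)\min(1/p_t,N)\le2\eta H.$$

The same argument bounds the corresponding probability in the simulation by $4\eta H$.

Given the types in both libraries, the two distributions of a read are proportional on the shared clones. Their overlap there is thus the smaller of their two shared masses. We can therefore couple all reads to come from the same shared clones, except with probability $6\eta Hm$.

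With probability at least $1-\eta H$, no true clone lies in an interval with $p_I<\eta/N$. When both events hold, every call in step 3 meets the assumption of Sampling. Given the types and the clones read, the true sequences are independent and uniform on their sets $\{f\in I\}$. Step 3 therefore adds error at most $\eta m$.

The total error is at most $\varepsilon/2+\eta(1+6Hm+H+m)\le\varepsilon$. ∎

## D Proof of Theorem 4 (Queries with arbitrary coefficients)

We use the following result of Fischer [14] and of Alman, Li, Pant, Pratt and Williams [5]. The case $j=2$ is triangle detection by matrix multiplication.

**Fact 2.** *For every $j\ge2$ there is $\epsilon_j>0$ such that a clique on $j+1$ vertices in a $j$-uniform hypergraph with $v$ vertices can be detected in time $O(v^{j+1-\epsilon_j})$, allowing randomization with bounded error.*

Set $L=2k+1$, $D=\binom Lk$ and $\epsilon=\min(1,\epsilon_{2k})$.

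**Lemma 5.** *For an order $k$ function, $(L,M)$ queries can be answered with bounded error in time $M^{L-\epsilon/2}\,\mathrm{poly}$.*

The proof follows known reductions from intervals to equalities [20] and from weighted to unweighted cliques [1, 2]. Their consequence for weighted cliques is noted in [14]. We give the details to verify that the dependence on $\log W$ is polynomial.

*Proof.* Start from the $D$ tables in (3). After intersecting $I$ with $[-W,W]$ and shifting one table, we may assume $I=[0,u_0]$ with $u_0\le2W$. Define

$$G_j(a)=\sum_J\big\lfloor F_J(a_J)/2^j\big\rfloor,\qquad u_{j+1}=\big\lfloor(u_j-D)/2\big\rfloor.$$

We have $2G_{j+1}\le G_j\le2G_{j+1}+D$. Hence $G_{j+1}\in[0,u_{j+1}]$ implies $G_j\in[0,u_j]$. On the other hand, $G_{j+1}\notin[0,u_{j+1}]$ implies $G_j<D$ or $G_j>u_j-D$. The interval $[0,u_j]$ is empty after $O(\log W)$ steps.

It follows that $G_0(a)\in I$ exactly when, for some $j$, the value $G_j(a)$ lies in $[0,u_j]$ within distance $D$ of an endpoint. The query is thus a disjunction of $O(\log W)$ conditions of the form

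$$\sum_JF'_J(a_J)=0,\qquad |F'_J|=O(W). \tag{6}$$

To test (6), choose a uniform prime $\pi$ below $R_0$, a large constant times $(M^L\log_2W)^2$. There are at most $M^L$ sums, and each nonzero sum has $O(\log W)$ prime divisors. So with probability at least $0.99$, no nonzero sum is divisible by $\pi$. Reduce all entries to $[0,\pi)$. It now suffices to test whether the sum can equal $z\pi$, for each $z\in\{0,\dots,D-1\}$.

Let $d=\lceil8L^2/\epsilon\rceil$, and write each entry in base $R=\lceil R_0^{1/d}\rceil$ with digits $F'_{J,0},\dots,F'_{J,d-1}$. The digit sums $s_i=\sum_JF'_{J,i}(a_J)$ lie in $[0,DR)$. At most $D^d$ such vectors satisfy $\sum_is_iR^i=z\pi$, because each $s_i$ is determined modulo $R$ by the earlier ones. For each of these constantly many target vectors $s$, we test whether some $a$ satisfies

$$\sum_{i=0}^{d-1}\Big(\sum_JF'_{J,i}(a_J)-s_i\Big)^2=0.$$

After expansion, every term depends on at most $2k$ coordinates of $a$. The left side is therefore a sum of $\binom L{2k}=L$ tables with entries of size $O(R^2)$.

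As in the proof of Theorem 5, we enumerate the $O(R^{2L})$ choices of table values that sum to zero. Each choice is an instance of $L$-clique in a $2k$-uniform hypergraph on at most $LM$ vertices. By Fact 2 it can be built and solved in time $O(M^{L-\epsilon})$. Finally,

$$R^{2L}=O\big((M^L\log_2W)^{4L/d}\big)=O(M^{\epsilon/2}\log W).$$

Reducing the error of all the tests costs logarithmic factors, which can be absorbed by increasing $d$. ∎

Theorem 3, with $\gamma=L-\epsilon/2$ and $\delta=\epsilon/(4L)$, now gives the first statement with $c_k=\epsilon/(4L)$.

For the second statement, let $f=\max(f_1,\dots,f_t)$ with $t$ fixed, where $W$ bounds the coefficient sum of every $f_i$. Then $f\in I$ exactly when some $f_j$ lies in $I$ and every $f_i$ lies in $[-W,\max I]$. Applying the first reduction to each interval gives a disjunction of $O(\log^tW)$ systems, each consisting of $t$ equations of the form (6).

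Multiply the $i$th equation by $\Lambda^i$, where $\Lambda=O(W)$ exceeds twice the absolute value of every left side, and add the equations. The result is a single equivalent equation whose entries have $O(\log W)$ bits. The rest of the proof of Lemma 5 applies unchanged, and Theorem 3 completes the proof. ∎
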